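\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PG}{\mathrm{P}^{\Gamma}}
\newcommand{\prob}{1|\PG|\min_{\sigma\in\Sigma}\sum_{j=1}^n U_j(\sigma)}

\begin{document}

\title{A Short Proof of W[1]-Hardness for Minimizing the Number of Tardy Jobs under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-machine scheduling in which up to $\Gamma$ jobs may exceed their nominal processing times by prescribed amounts. The goal is to minimize the number of jobs that miss their due date in at least one scenario. Goldberg and Shabtay gave a polynomial-time reduction from $k$-sum to this problem with $\Gamma=O(k)$. Hence, with numbers encoded in binary, the problem is NP-hard and W[1]-hard with respect to $\Gamma$. We prove their theorem in a few lines by modifying the construction that they use for a separate NP-hardness result. The proof compares two scenarios and does not need to determine which jobs are early or how they are ordered. It gives $\Gamma=k$, and it shows that W[1]-hardness already holds with two distinct due dates.
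\end{abstract}

\section{Introduction}

This note concerns the number of tardy jobs on a single machine. When processing times are known, this number can be minimized in polynomial time \citep{Moore}. \citet[Theorem~1]{GS} showed that under budgeted uncertainty the problem becomes NP-hard, and W[1]-hard with respect to the budget. Our aim is a simpler proof of their theorem. We start with a little background on the uncertainty model and on parameterized complexity.

\subsection{Robust Scheduling}

In the budgeted model of \citet{BS}, each job $j\in[n]=\{1,\ldots,n\}$ has a nominal processing time $\bar p_j$ and a deviation $\hat p_j$. A \emph{scenario} is specified by a set $D$ of at most $\Gamma$ jobs that deviate, so the uncertainty set is
\begin{equation}\label{eq:unc}
\PG=\{p^D : D\subseteq[n],\ |D|\le\Gamma\},
\qquad
p^D_j=\begin{cases}\bar p_j+\hat p_j & \text{if } j\in D,\\ \bar p_j & \text{otherwise.}\end{cases}
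\end{equation}
Within this model, \citet{BPP19} treat total weighted completion time and makespan. \citet{BPP23} and \citet{GS} treat two versions of the number of tardy jobs. We work with the version of Goldberg and Shabtay and return to the other in Remark~\ref{rem:expost}.

\subsection{Parameterized Complexity}

A problem is \emph{fixed-parameter tractable} (FPT) with respect to a parameter $k$ if inputs of length $N$ can be solved in $f(k)N^{O(1)}$ time for some computable $f$. A W[1]-hard problem has no such algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$. W[1]-hardness passes along any polynomial-time many-one reduction in which the new parameter is bounded by a computable function of the old one; see \citet{DF13}.

\subsection{Outline of the Paper}

Section~\ref{sec:def} fixes notation and describes the earlier proofs. Section~\ref{sec:main} contains the reduction and its consequences, and Section~\ref{sec:sum} explains where the simplification comes from.

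\section{A Formal Definition of the Problem and Goals}\label{sec:def}

\subsection{Problem Definition}

An instance consists of a budget $\Gamma$ and, for each job $j\in[n]$, the values $\bar p_j$, $\hat p_j$ and a due date $d_j$. All of these are nonnegative integers written in binary. A \emph{schedule} $\sigma$ is an ordering of the jobs, and $\Sigma$ is the set of schedules. In scenario $p\in\PG$, the completion time $C_j(\sigma,p)$ is the sum of $p_i$ over $j$ and all its predecessors in $\sigma$.

Job $j$ is \emph{early} in $\sigma$, written $U_j(\sigma)=0$, if $C_j(\sigma,p)\le d_j$ for all $p\in\PG$. Otherwise it is \emph{tardy} and $U_j(\sigma)=1$. Minimizing the number of tardy jobs is the problem $\prob$. Its decision version asks whether this number can be kept at or below a given bound. For a vector $x$ and a set $X$ of indices, we write $x(X)=\sum_{j\in X}x_j$.

\subsection{Research Objectives}\label{sec:obj}

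We want a polynomial-time reduction from $k$-sum to this problem with $\Gamma=O(k)$, whose correctness takes as little argument as possible. The closest earlier work consists of two reductions of \citet{GS}.

The first proves their Theorem~1. It turns $h$ numbers into $2h+k+1$ jobs with $h+1$ due dates, using three powers $M$, $M^2$, $M^3$ of a large integer. Its analysis rests on a three-part lemma, which includes an induction over pairs of jobs.

The second proves their Theorem~3, that the problem is NP-hard with two due dates. It is shorter, but it starts from equal-cardinality partition and has $\Gamma=n/3$, so as stated it does not give W[1]-hardness. It represents each number $a_j$ by a job of length $M-a_j$ or $M+a_j$, and it adds $\Gamma$ filler jobs of length $0$ or $M^2$.

We take the two job types and the form of the due dates from this second reduction. We apply them to $k$-sum and lower the deviation of the filler jobs from $M^2$ to $M$. The latter change lets us omit the structural part of the analysis altogether. The underlying idea, forcing an exact sum through two capacity constraints with complementary item sizes, is older. For example, \citet{KS} use it to reduce $k$-sum to two-dimensional knapsack.

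\subsection{A Key Property of Early Jobs}

We need only the following fact about schedules.

\begin{observation}\label{obs}
Let $X$ be a nonempty set of jobs that are early in $\sigma$ and have due dates at most $d$. Then $p(X)\le d$ for every $p\in\PG$.
\end{observation}
\begin{proof}
If $j$ is the last job of $X$ in $\sigma$, then $p(X)\le C_j(\sigma,p)\le d_j\le d$.
\end{proof}

\section{W[1]-Hardness and NP-Hardness}\label{sec:main}

We reduce from the same problem as \citet[Theorem~1]{GS}.

\begin{definition}
$k$-sum problem: The input consists of positive integers $a_1,\ldots,a_h$ with total $A$, and positive integers $k<h$ and $B<A$. The question is whether $a(S)=B$ for some $S\subseteq[h]$ with $|S|=k$.
\end{definition}

Given such an input, let $M=2A$ and $\Gamma=k$, and create $n=h+k$ jobs:
\begin{itemize}
\item For each $j\in[h]$, a \emph{number job} with
\[
\bar p_j=M-a_j,\qquad \hat p_j=2a_j,\qquad d_j=kM+B.
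\]
\item For each $j\in\{h+1,\ldots,h+k\}$, a \emph{filler job} with
\[
\bar p_j=0,\qquad \hat p_j=M,\qquad d_j=2kM-B.
\]
\end{itemize}
These values are nonnegative integers and can be computed in polynomial time. Since $2B<M$, the larger of the two due dates is $2kM-B$. Since $0<2a_j\le M$ for $j\in[h]$, every job of either type satisfies
\begin{equation}\label{eq:key}
\hat p_j\ \le\ M\ \le\ \bar p_j+\hat p_j .
\end{equation}
In words, a deviation adds at most $M$, and a job that deviates lasts at least $M$.

\begin{theorem}\label{thm}
The $k$-sum problem reduces in polynomial time to $\prob$ with $\Gamma=k$ and two distinct due dates. Specifically, the input is a yes-instance if and only if the jobs above have a schedule with at least $2k$ early jobs, that is, with at most $h-k$ tardy jobs.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$ Let $S\subseteq[h]$ satisfy $|S|=k$ and $a(S)=B$. Schedule the jobs of $S$, then the $k$ filler jobs, and then the rest. In every scenario, the jobs of $S$ finish by time $\sum_{j\in S}(M+a_j)=kM+B$, so they are early. The first $2k$ jobs have total nominal time $kM-B$. At most $k$ of them deviate, and each deviation adds at most $M$ by~\eqref{eq:key}. Hence the filler jobs finish by time $2kM-B$ and are early too.

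$(\Longleftarrow)$ Take a schedule with at least $2k$ early jobs. As there are only $k$ filler jobs, we can choose a set $S$ of $k$ early number jobs. Let $T$ be any set of $k$ early jobs outside $S$, of either type. Both $p^S$ and $p^T$ are scenarios, because $\Gamma=k$. Observation~\ref{obs}, applied to $S$, gives
\[
kM+a(S)=p^S(S)\le kM+B .
\]
In scenario $p^T$, the jobs of $S$ take their nominal times, and each job of $T$ lasts at least $M$ by~\eqref{eq:key}. Observation~\ref{obs}, applied to $S\cup T$, therefore gives
\[
\bigl(kM-a(S)\bigr)+kM\le p^T(S\cup T)\le 2kM-B .
\]
The first display says that $a(S)\le B$ and the second that $a(S)\ge B$. Thus $a(S)=B$.
\end{proof}

The $k$-sum problem is NP-hard when $k$ is part of the input, since it contains equal-cardinality partition \citep[problem SP12]{GJ}. It is also W[1]-hard with respect to $k$ \citep{DF95,ALW}.\footnote{If zeros are allowed in the input, add $1$ to each number and $k$ to the target. For positive numbers, inputs with $k\ge h$ or $B\ge A$ are trivial.} Combining these two facts with Theorem~\ref{thm} yields the following corollaries.

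\begin{corollary}\label{cor:np}
Even with only two distinct due dates, $\prob$ is NP-hard.
\end{corollary}

\begin{corollary}\label{cor:w1}
Even with only two distinct due dates, $\prob$ is W[1]-hard with respect to $\Gamma$. This already holds for the question of whether at least $2\Gamma$ jobs can be early.
\end{corollary}

\begin{remark}\label{rem:expost}
\citet{BPP23} count missed due dates separately in each scenario and minimize the largest count. \citet{GS} note that their hardness results carry over to this objective, and so does Theorem~\ref{thm}. Any $k+1$ number jobs take at least $(k+1)M-A>kM+B$ time units in every scenario. So in a fixed schedule, only the first $k$ number jobs and the $k$ filler jobs can ever meet their due dates. Hence every scenario has at most $h-k$ missed due dates if and only if these $2k$ jobs are early, that is, if and only if at most $h-k$ jobs are tardy.
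\end{remark}

\section{Summary and Discussion}\label{sec:sum}

One reduction now gives both hardness theorems of \citet[Theorems~1 and~3]{GS}. It also shows that W[1]-hardness persists with two due dates and a target of only $2\Gamma$ early jobs. Their algorithmic results are neither used nor reproved here.

Compared with the proof of their Theorem~1, the job pairs, the growing sequence of due dates, the higher powers of $M$ and the inductive lemma are all gone. The argument is also simpler than a direct transfer of the proof of their Theorem~3 to $k$-sum. That proof first shows that no early number job follows a filler job. It then bounds the number of early number jobs and deduces that all filler jobs are early. Only then does it evaluate the worst-case scenarios.

Inequality~\eqref{eq:key} makes these preliminary steps unnecessary. Its left half gives the forward direction. Its right half says that a deviating number job lasts at least as long as a deviating filler job, so in the converse direction it does not matter which early jobs make up $T$.

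\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2014)]{ALW}
Abboud, A., Lewi, K., and Williams, R. (2014).
Losing weight by gaining edges.
In \emph{Proceedings of the 22nd European Symposium on Algorithms}. arXiv:1311.3054.

\bibitem[Bertsimas and Sim(2003)]{BS}
Bertsimas, D. and Sim, M. (2003).
Robust discrete optimization and network flows.
\emph{Mathematical Programming}, 98, 49--71.

\bibitem[Bougeret et~al.(2019)]{BPP19}
Bougeret, M., Pessoa, A.~A., and Poss, M. (2019).
Robust scheduling with budgeted uncertainty.
\emph{Discrete Applied Mathematics}, 261, 93--107.

\bibitem[Bougeret et~al.(2023)]{BPP23}
Bougeret, M., Pessoa, A.~A., and Poss, M. (2023).
Single machine robust scheduling with budgeted uncertainty.
\emph{Operations Research Letters}, 51, 137--141.

\bibitem[Downey and Fellows(1995)]{DF95}
Downey, R.~G. and Fellows, M.~R. (1995).
Fixed-parameter tractability and completeness II: On completeness for W[1].
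\emph{Theoretical Computer Science}, 141, 109--131.

\bibitem[Downey and Fellows(2013)]{DF13}
Downey, R.~G. and Fellows, M.~R. (2013).
\emph{Fundamentals of Parameterized Complexity}. Springer.

\bibitem[Garey and Johnson(1979)]{GJ}
Garey, M.~R. and Johnson, D.~S. (1979).
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W.~H. Freeman.

\bibitem[Goldberg and Shabtay(2026)]{GS}
Goldberg, N. and Shabtay, D. (2026).
A parameterized complexity view on robust scheduling with budgeted uncertainty.
arXiv:2602.02748.

\bibitem[Kulik and Shachnai(2010)]{KS}
Kulik, A. and Shachnai, H. (2010).
There is no EPTAS for two-dimensional knapsack.
\emph{Information Processing Letters}, 110, 707--710.

\bibitem[Moore(1968)]{Moore}
Moore, J.~M. (1968).
An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs.
\emph{Management Science}, 15, 102--109.

\end{thebibliography}

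\end{document}
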